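\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\su}{\succcurlyeq}
\newcommand{\pr}{\preccurlyeq}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\cg}[2]{\{\,#1\mid #2\,\}}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\race}{race}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\renewcommand{\emptyset}{\varnothing}

\begin{document}

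\begin{center}
{\bf FINITE INTERVALS OF ABSOLUTE MIS\`ERE UNIVERSES}
\vskip 12pt
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Larsson, Nowakowski and Santos regard two nested absolute universes as the same if the larger one has no new game value. We determine which finite ordered sets arise when the absolute mis\`ere universes between two given ones are identified in this way. If the two given universes are dead-ending, then they are exactly the finite lower bounded lattices, in the sense of McKenzie. Without this restriction, every finite ordered set with a least and a greatest element arises, even when the smaller universe is the class of all dead-ending games. We also prove that every absolute mis\`ere universe has a largest extension without new values.
\end{abstract}

\section{Introduction}

Short partizan games in mis\`ere-play are usually compared modulo a restricted class of games. The class is an \emph{absolute universe} if it is closed under taking options, sums and conjugates, and if it contains every form whose Left and Right options are non-empty finite subsets of it. Game comparison in such a class obeys a recursive criterion \cite{LNSabs}. The dicots $\D$ \cite{DRSS} make the smallest absolute universe, the set $\Omega$ of all forms is the largest, and the dead-ending games $\E$ \cite{MR,LMNRS} lie in between.

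Larsson, Nowakowski and Santos \cite{LNSinf} call an extension of a universe \emph{proper} if it contains a new game value, and otherwise they count the two universes as one. With this convention they find only two absolute universes in normal-play. In mis\`ere-play they build one infinite chain between $\D$ and $\E$, and another between $\E$ and $\Omega$. Siegel \cite{Siegel} obtains uncountably many universes between $\D$ and $\E$, and he classifies their comparison relations by upward closed sets of dead-ends. Davies and Yadav \cite{DY} find uncountably many universes with the comparison relation of $\Omega$. They remark that little has been done on the question of when two universes should count as distinct.

These results concern how many universes there are. Here we ask how they can be arranged. Fix absolute mis\`ere universes $\U\subseteq\V$, take all absolute universes that lie between them as sets of forms, and identify them as in \cite{LNSinf}. Inclusion induces a relation on the resulting set $\I(\U,\V)$. Which finite ordered sets can be obtained? We answer this in both of the ranges considered in \cite{LNSinf}.
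\begin{itemize}
\item Between $\D$ and $\E$, the finite ordered sets $\I(\U,\V)$ are exactly the finite \emph{lower bounded} lattices (Theorem~\ref{thm:mainDE}). So the pentagon and all finite distributive lattices occur, while the five-element diamond does not.
\item Between $\E$ and $\Omega$, they are exactly the finite ordered sets with a least and a greatest element, and one can always take $\U=\E$ (Theorem~\ref{thm:mainEO}). In particular, $\I(\U,\V)$ need not be a lattice.
\end{itemize}

The restriction in the first range comes from the race to run out of moves, in which a sum of non-zero dead-ends is slower than each summand. Rank arguments of this kind are familiar from lattices of subsemigroups, where Repnitskii \cite{Rep} met the same class of finite lattices. The freedom in the second range comes from games that add no value to one universe, but do add a value to a larger one. We arrange such games in cascades, where each one takes effect only after its predecessor has.

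Section~\ref{sec:terms} collects terminology and known results. In Section~\ref{sec:envelope} we describe all the extensions of a universe that are not proper. Section~\ref{sec:intervals} contains the two classifications, in Sections~\ref{sec:DE} and~\ref{sec:EO} respectively.

\section{Terminology and the absolute order}\label{sec:terms}

All games are short, and the convention is mis\`ere-play: a player who has no move on their turn wins. The sign $=$ denotes identity of forms, $o(G)$ is the outcome of $G$, and $b(G)$ is its formal birthday. Every form is a follower of itself. A form is \emph{Left-atomic} if it has no Left option, and \emph{Right-atomic} if it has no Right option. We write $\bs0=\cg{\emptyset}{\emptyset}$, $\bs1=\cg{\bs0}{\emptyset}$ and $-\bs1=\cg{\emptyset}{\bs0}$. The form $-\bs n$ is the sum of $n$ copies of $-\bs1$, and $G-\bs n$ means $G+(-\bs n)$.

From now on, \emph{universe} means a non-empty absolute mis\`ere universe. A \emph{Left dead-end} is a form all of whose followers are Left-atomic, and a Right dead-end is defined symmetrically. The universe $\E$ consists of the forms in which every Left- or Right-atomic follower is a dead-end for that player.

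\begin{definition}[Order]
Let $\U$ be a universe and let $G,H\in\Omega$. Then $G\su_\U H$ if $o(G+X)\ge o(H+X)$ for all $X\in\U$, and $G\equiv_\U H$ if these outcomes are always equal. The form $G$ is \emph{Left $\U$-strong} if Left wins $G+Z$ playing first for every Left-atomic $Z\in\U$. \emph{Right $\U$-strong} is defined symmetrically.
\end{definition}

An inequality modulo $\U$ holds modulo every smaller universe. It is preserved by adding a form of $\U$ to both sides, and it is reversed by conjugation. The next theorem is due to Larsson, Nowakowski and Santos \cite{LNSabs}. We need Siegel's version \cite[Theorem 5.5]{Siegel}, in which $G$ and $H$ may lie outside the universe.

\begin{theorem}[Basic Order]\label{thm:basic}
Let $\U$ be a universe and let $G,H\in\Omega$. Then $G\su_\U H$ if and only if the following conditions hold.

\smallskip\noindent
Proviso: if $H$ is Left-atomic, then $G$ is Left $\U$-strong; if $G$ is Right-atomic, then $H$ is Right $\U$-strong.

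\smallskip\noindent
Maintenance: each $G^R$ satisfies $G^R\su_\U H^R$ for some $H^R$, or has a Left option $G^{RL}\su_\U H$; each $H^L$ satisfies $G^L\su_\U H^L$ for some $G^L$, or has a Right option $H^{LR}\pr_\U G$.
\end{theorem}

The \emph{closure} $\overline S$ of a set of forms is the smallest universe containing $S$. We put $\U\vee\V=\overline{\U\cup\V}$. The following facts are standard; compare \cite[Propositions 2.5 and 2.6]{Siegel}.

\begin{lemma}\label{lem:closure}
Let $\U$ be a universe and let $S\subseteq\Omega$.
\begin{enumerate}
\item[(a)] $\U$ is the closure of its Left-atomic forms.
\item[(b)] The Left-atomic forms of $\overline S$ are the finite sums of Left-atomic followers of members of $S$ and of their conjugates.
\item[(c)] If $G+H\in\U$, then $G,H\in\U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A Right-atomic form is the conjugate of a Left-atomic one. A form that is atomic for neither player belongs to any universe that contains its options.

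(b) Consider the forms $G$ such that all Left-atomic followers of $G$, and of its conjugate, are sums of the stated kind. Since a sum is Left-atomic only if both summands are, these forms make a universe. It contains $S$, and hence $\overline S$.

(c) Every form has the follower $\bs0$, so $G$ and $H$ are followers of $G+H$.
\end{proof}

\section{The envelope of a universe}\label{sec:envelope}

\begin{definition}[Proper Extension, \cite{LNSinf}]\label{def:proper}
For universes $\U\subseteq\V$, write $\U\simeq\V$ if for each $G\in\V$ there is an $H\in\U$ with $G\equiv_\V H$. Otherwise $\V$ is a \emph{proper extension} of $\U$.
\end{definition}

\begin{problem}
How far can a universe be extended before a new value appears?
\end{problem}

Definition~\ref{def:proper} compares games modulo the larger universe. We show that it suffices to compare them modulo the smaller one, and that there is a largest extension that is not proper.

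\begin{definition}[Envelope]
The \emph{envelope} $\U^+$ of a universe $\U$ is the set of forms all of whose followers are equivalent modulo $\U$ to forms of $\U$.
\end{definition}

\begin{lemma}\label{lem:atomic}
If $X\in\U^+$ is Left-atomic, then $X\su_\U Y$ for some Left-atomic $Y\in\U$. Symmetrically, if $X\in\U^+$ is Right-atomic, then $X\pr_\U Y$ for some Right-atomic $Y\in\U$.
\end{lemma}

\begin{proof}
Let $X$ be Left-atomic, and choose $Y\in\U$ of least birthday with $X\su_\U Y$. If $Y$ had a Left option, then Maintenance would give $X\su_\U Y^{LR}$ for some $Y^{LR}$.
\end{proof}

\begin{theorem}[Envelope]\label{thm:envelope}
For every universe $\U$, the envelope $\U^+$ is a universe. A universe $\V\supseteq\U$ satisfies $\U\simeq\V$ if and only if $\V\subseteq\U^+$.
\end{theorem}

\begin{proof}
We claim that, if $G,X\in\U^+$ and $H,Z\in\U$ satisfy $G\su_\U H$ and $X\su_\U Z$, then
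\begin{equation}\label{eq:two}
o(G+X)\ge o(H+Z).
\end{equation}
We use lexicographic induction on $\big(b(G)+b(X),\,b(H)+b(Z)\big)$.

Suppose that Left wins $H+Z$ playing first. Assume first that she wins by a move, say to $H^L+Z$. If some $G^L\su_\U H^L$, then $G^L+X$ is a winning move, by induction. Otherwise $G\su_\U H^{LR}$ for some $H^{LR}$. She wins $H^{LR}+Z$ playing first, and by induction also $G+X$.

Assume next that $H$ and $Z$ are Left-atomic. If $G$ and $X$ are Left-atomic too, she wins $G+X$ at once. So let $G$, say, have a Left option. By the Proviso she has a winning move from $G+Z$, necessarily to some $G^L+Z$. Take $K\in\U$ with $K\equiv_\U G^L$. She wins $K+Z$ playing second, so by induction $G^L+X$ is a winning move.

Suppose now that Right wins $G+X$ playing first. Assume first that he wins by a move, say to $G^R+X$. If $G^R\su_\U H^R$ for some $H^R$, then $H^R+Z$ is a winning move, by induction. Otherwise some $G^{RL}\su_\U H$. He wins $G^{RL}+X$ playing first, and by induction also $H+Z$.

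Assume finally that $G$ and $X$ are Right-atomic. Then $H$ is Right $\U$-strong, and Lemma~\ref{lem:atomic} gives a Right-atomic $Y\in\U$ with $Y\su_\U X\su_\U Z$. Right wins $H+Y$ playing first, and hence also $H+Z$. This proves \eqref{eq:two}.

For $G\in\U^+$, let $G'$ denote a form of $\U$ with $G'\equiv_\U G$. The set $\U^+$ is closed under conjugation, so \eqref{eq:two} gives
\begin{equation}\label{eq:equal}
o(G+X)=o(G'+X')=o(G'+X)\qquad\text{for all }G,X\in\U^+.
\end{equation}
Clearly $\U^+$ is closed under taking options. If a form has options for both players, all in $\U^+$, then replacing each option $K$ by $K'$ gives a form of $\U$. The two are equivalent by Theorem~\ref{thm:basic}, so the given form lies in $\U^+$.

For sums, let $G,X\in\U^+$ and $Z\in\U$. Adding a form of $\U$ preserves $\equiv_\U$, so $X+Z\in\U^+$ and $X+Z\equiv_\U X'+Z$. By \eqref{eq:equal}, $o(G+X+Z)=o(G'+X'+Z)$. Thus $G+X\equiv_\U G'+X'$, and the same argument applies to all followers of $G+X$. Hence $\U^+$ is a universe.

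By \eqref{eq:equal}, $G\equiv_{\U^+}G'$ for all $G\in\U^+$. So $\U\simeq\V$ whenever $\U\subseteq\V\subseteq\U^+$. Conversely, if $\U\simeq\V$, then every form of $\V$ is equivalent to a form of $\U$ modulo $\V$, and hence modulo $\U$. Since $\V$ is closed under taking options, $\V\subseteq\U^+$.
\end{proof}

\begin{corollary}\label{cor:envelope}
The relations $\su_\U$ and $\su_{\U^+}$ agree on $\U^+$. Universes $\U\subseteq\V$ satisfy $\U\simeq\V$ if and only if $\U^+=\V^+$.
\end{corollary}

\begin{proof}
The first statement holds because each test game $X\in\U^+$ can be replaced by $X'$. If $\U^+=\V^+$, then $\V\subseteq\U^+$, so $\U\simeq\V$. Conversely, let $\U\subseteq\V\subseteq\U^+$. Each $G\in\U^+$ satisfies $G\equiv_\V G'$, so $\U^+\subseteq\V^+$. Each form of $\V^+$ is equivalent modulo $\U$ to a form of $\V$, and hence to a form of $\U$, so $\V^+\subseteq\U^+$.
\end{proof}

We may therefore extend $\simeq$ to an equivalence relation on all universes, by writing $\U\simeq\V$ whenever $\U^+=\V^+$. This says that $\U\vee\V$ is a proper extension of neither of them. The class of $\U$ is denoted by $[\U]$.

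We will also need a partial converse to Lemma~\ref{lem:atomic}. Its proof inserts a Left option that reverses through an atomic form, a device used in \cite{LMNRS} and \cite[Section 5]{Siegel}.

\begin{lemma}\label{lem:replace}
Let $\U$ be a universe containing $-\bs1$. Assume that Left wins $Z^R-\bs2$ playing second, for every Right option $Z^R$ of a Left-atomic $Z\in\U$. Let $X$ be a Left-atomic form whose options lie in $\U^+$. If $X\su_\U Y$ for some Left-atomic $Y\in\U$, then $X\in\U^+$.
\end{lemma}

\begin{proof}
We may assume $X\ne\bs0$. Let $\mathcal R\subseteq\U$ consist of one equivalent form for each $X^R$, and put
\[
H=\cg{\cg{-\bs2}{Y}}{\mathcal R}\in\U .
\]
Given a Left-atomic $Z\in\U$, Left moves from $H+Z$ to $\cg{-\bs2}{Y}+Z$. If Right answers with $Y+Z$, she has no move and wins. If he plays in $Z$, she moves to $Z^R-\bs2$ and wins. Thus $H$ is Left $\U$-strong. The Right options of $H$ and $X$ match, and the only Left option of $H$ has the Right option $Y\pr_\U X$. By Theorem~\ref{thm:basic}, $H\equiv_\U X$.
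\end{proof}

\section{Intervals of universes}\label{sec:intervals}

\begin{definition}[Interval]
For universes $\U\subseteq\V$, let $\I(\U,\V)$ be the set of classes $[\W]$ of universes with $\U\subseteq\W\subseteq\V$. It carries the smallest transitive relation $\le$ such that $[\W]\le[\W']$ whenever $\U\subseteq\W\subseteq\W'\subseteq\V$.
\end{definition}

Note that the universes are selected by their forms and identified afterwards. We do not require $\I(\U,\V)$ to contain every class that lies between $[\U]$ and $[\V]$ in $\I(\D,\Omega)$.

\begin{problem}\label{prob:main}
Which finite partially ordered sets are isomorphic to some $\I(\U,\V)$?
\end{problem}

\subsection{Intervals between $\D$ and $\E$}\label{sec:DE}

The Left-atomic forms of $\E$ are the Left dead-ends. Siegel \cite[Theorem 3.1]{Siegel} deduces from Theorem~\ref{thm:basic} that their order is the same modulo every universe, so we drop the subscript. Explicitly, $X\su Y$ if and only if either $X=Y=\bs0$, or
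\begin{equation}\label{eq:dead}
X\ne\bs0\text{ and each }X^R\text{ satisfies }X^R\su Y^R\text{ for some }Y^R.
\end{equation}
The following invariants are studied by Davies \cite{Davies}.

\begin{definition}[Lengths]
A \emph{length} of a Left dead-end $X$ is the number of moves in a sequence leading from $X$ to $\bs0$. The set of lengths is $\len(X)$, and $\race(X)=\min\len(X)$.
\end{definition}

\begin{lemma}\label{lem:len}
Let $X$ and $Y$ be Left dead-ends. Then $\len(X+Y)=\len(X)+\len(Y)$. If $X\su Y$, then $\len(X)\subseteq\len(Y)$. If $t\in\len(Y)$, then $-\bs t\su Y$.
\end{lemma}

\begin{proof}
The first statement is clear. The other two follow from \eqref{eq:dead} by induction.
\end{proof}

In particular, for Left dead-ends $X$, $Y$ and $Z$,
\begin{equation}\label{eq:race}
X\su Y+Z\text{ and }Z\ne\bs0\quad\Longrightarrow\quad\race(X)>\race(Y).
\end{equation}

For a universe $\W\subseteq\E$, let $\up(\W)$ be the set of Left dead-ends $X$ with $X\su Y$ for some Left dead-end $Y\in\W$. This is Siegel's upward closure of the Left dead-ends of $\W$. It is closed under sums and, by \eqref{eq:dead}, under taking options.

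\begin{theorem}[Dead-ending Envelopes]\label{thm:up}
Let $\U\subseteq\V\subseteq\E$ be universes, and let $\W$ and $\W'$ be universes between them. The Left dead-ends in $\W^+$ are exactly the members of $\up(\W)$. Moreover, $\W\simeq\W'$ if and only if $\up(\W)=\up(\W')$, and $[\W]\le[\W']$ if and only if $\up(\W)\subseteq\up(\W')$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:atomic}, each Left dead-end of $\W^+$ lies in $\up(\W)$. Conversely, let $X\ne\bs0$ and $Y\in\W$ be Left dead-ends with $X\su Y$. Then $Y\ne\bs0$, so $-\bs1\in\W$. The options of $X$ lie in $\up(\W)$, and by induction in $\W^+$. Left wins every non-zero Left dead-end playing second, so Lemma~\ref{lem:replace} gives $X\in\W^+$.

Thus $\up(\W)$ depends only on $[\W]$. It also grows with $\W$, which proves both ``only if'' statements. If $\up(\W)\subseteq\up(\W')$, then $\W\subseteq(\W')^+$ by Lemma~\ref{lem:closure}(a), and hence $\W\subseteq\W\vee\W'\simeq\W'$. This proves both ``if'' statements.
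\end{proof}

\begin{observation}
Siegel \cite[Section 4]{Siegel} proves that two dead-ending universes have the same comparison relation if and only if they have the same upward closure. So, between $\D$ and $\E$, his classification coincides with the one of \cite{LNSinf}.
\end{observation}

\begin{theorem}\label{thm:sd}
If $\U\subseteq\V\subseteq\E$, then $\I(\U,\V)$ is a complete lattice, with $[\W]\vee[\W']=[\W\vee\W']$. It is join-semidistributive: if $x\vee y_1=x\vee y_2=z$, then $x\vee(y_1\wedge y_2)=z$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:up}, the relation $\le$ is a partial order, with least element $[\U]$. By the same theorem and Lemma~\ref{lem:closure}(b), the closure of a union of universes represents their least upper bound. Hence $\I(\U,\V)$ is a complete lattice.

Write $x=[\W]$, $y_i=[\W_i]$ and $z=[\W_3]$. The universe $\W_0=\V\cap\W_1^+\cap\W_2^+$ satisfies $[\W_0]\le y_1\wedge y_2$. It suffices to show that each $X\in\V\cap\up(\W_3)$ lies in $\up(\W\vee\W_0)$, and we use induction on $\race(X)$. For $i=1,2$, there are Left dead-ends $Y_i\in\W_i$ and $Z_i\in\W$ with $X\su Y_i+Z_i$. If some $Z_i\ne\bs0$, then \eqref{eq:race} and induction place $Y_i$ in $\up(\W\vee\W_0)$, and hence $X$ as well. Otherwise $X\in\up(\W_1)\cap\up(\W_2)$, so $X\in\W_0$.
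\end{proof}

Finite intervals obey a stronger condition. Recall that an element $q$ of a finite lattice is \emph{join-irreducible} if it has exactly one lower cover, written $q_*$. Every element is the join of the join-irreducibles below it.

\begin{definition}[Lower Bounded Lattice]
Let $p\ne q$ be join-irreducibles of a finite lattice. Then $p$ \emph{depends on} $q$ if there is an element $y$ with $p\le q\vee y$ and $p\not\le q_*\vee y$. The lattice is \emph{lower bounded} if this relation has no directed cycle.
\end{definition}

For finite lattices this is equivalent to McKenzie's definition through homomorphisms from free lattices \cite[Chapter II]{FJN}. We use only the form given here.

\begin{theorem}[Dead-ending Intervals]\label{thm:mainDE}
A finite partially ordered set is isomorphic to $\I(\U,\V)$ for some universes $\U\subseteq\V\subseteq\E$ if and only if it is a lower bounded lattice. In that case $\U$ and $\V$ can be chosen as closures of finite sets.
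\end{theorem}

\begin{proof}[Proof of necessity.]
Suppose that the lattice $\I(\U,\V)$ is finite. For a Left dead-end $X\in\V$, let $\langle X\rangle$ be the class of $\overline{\U\cup\{X\}}$. Then $\langle X\rangle\le[\W]$ if and only if $X\in\up(\W)$. Every class is a join of such classes, so each join-irreducible $p$ is one of them. Put
\[
\rho(p)=\min\{\race(X):\langle X\rangle=p\}.
\]
Let $p$ depend on $q$, with witness $y$, and let $X$ attain $\rho(p)$. Since $p\le q\vee y$, there are Left dead-ends $Y,Z\in\V$ with $X\su Y+Z$, $\langle Y\rangle\le q$ and $\langle Z\rangle\le y$. Then $p\le\langle Y\rangle\vee y$, which forces $\langle Y\rangle=q$. If $Z=\bs0$, then $p\le q$ and so $p\le q_*$, a contradiction. Now \eqref{eq:race} gives $\rho(p)>\race(Y)\ge\rho(q)$. Hence there is no cycle.
\end{proof}

\begin{proof}[Proof of sufficiency.]
Let $L$ be a finite lower bounded lattice. List its join-irreducibles as $p_1,\ldots,p_n$, so that $j<k$ whenever $p_k$ depends on $p_j$. Choose distinct primes $\pi_y$ for $y\in L$, and let
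\[
w(z)=\prod_{y\ge z}\pi_y,\qquad w_k=w(p_k),\qquad \Pi=\prod_{y\in L}\pi_y .
\]
Then $w(z')$ divides $w(z)$ if and only if $z\le z'$, and $w(z\vee z')=\gcd(w(z),w(z'))$.

We define Left dead-ends $X_1,\ldots,X_n$ recursively. Take the sum of $\Pi$ copies of each of $X_1,\ldots,X_{k-1}$, and let $r_k$ be a multiple of $\Pi$ that exceeds all its lengths. The Right options of $X_k$ are
\[
-\bs{(r_k-1)},\qquad -\bs{(r_k+w_k-1)},\qquad X_j-\bs{(r_k-1)}\quad(j<k,\ p_j<p_k).
\]
Thus $r_k$ and $r_k+w_k$ are lengths of $X_k$, and by induction all its lengths are multiples of $w_k$. Take a positive integer $M$ with $M\Pi\ge r_k+w_k$ for all $k$. Let $A$ be the Left dead-end with Right options $-\bs{(m\Pi-1)}$, for $1\le m\le M$. Put
\[
\U=\overline{\{A\}},\qquad\V=\overline{\{A,X_1,\ldots,X_n\}} .
\]

Let $\W$ be a universe between them, and write $S=\{j:X_j\in\W\}$ and $z(\W)=\bigvee_{j\in S}p_j$. By Lemma~\ref{lem:closure}(b) and (c), the Left dead-ends of $\W$ are the sums of copies of $-\bs1$, $A$ and the $X_j$ with $j\in S$. We claim that
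\begin{equation}\label{eq:key}
X_k\in\up(\W)\iff p_k\le z(\W).
\end{equation}

Call a Left dead-end \emph{$z$-regular} if its lengths are all congruent modulo $w(z)$. The forms $-\bs1$ and $A$ are $z$-regular for every $z$, and $X_k$ is $z$-regular if and only if $p_k\le z$. By Lemma~\ref{lem:len}, every member of $\up(\W)$ is $z(\W)$-regular. This proves the forward implication.

For the converse we use induction on $k$. Let $p_k\le z(\W)$. If $p_k\le p_j$ for some $j\in S$ with $j\ge k$, then $X_k$ is a follower of $X_j$, and we are done. Assume that this is not so, and put $Q=\{j<k:p_j\le z(\W)\}$. We first show that
\begin{equation}\label{eq:cover}
p_k\le\bigvee_{j\in Q}p_j .
\end{equation}
This is clear if $p_k\le p_j$ for some $j\in S$, since then $j\in Q$. Otherwise, consider the join-irreducibles that lie below some $p_j$ with $j\in S$. Among the downward closed sets $R$ of these with $p_k\le\bigvee R$, choose a minimal one. Let $q$ be maximal in $R$, and put $y=\bigvee(R\setminus\{q\})$. Then $q\ne p_k$, $q_*\le y$, $p_k\not\le y$ and $p_k\le q\vee y$. So $p_k$ depends on $q$, whence $q=p_j$ with $j\in Q$. As $\bigvee R$ is the join of the maximal elements of $R$, this proves \eqref{eq:cover}.

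Let $Z$ be the sum of $\Pi$ copies of each $X_j$ with $j\in Q$. By induction $A+Z\in\up(\W)$, so it remains to check $X_k\su A+Z$, using \eqref{eq:dead}. All lengths of $Z$ are less than $r_k$. Each copy of $X_j$ can contribute $0$ or $w_j$ modulo $\Pi$, so the lengths of $Z$ meet every residue class in the subgroup of $\mathbb Z/\Pi\mathbb Z$ generated by the $w_j$ with $j\in Q$. By \eqref{eq:cover}, this subgroup contains $w_k$. There are two kinds of Right options of $X_k$.
\begin{enumerate}
\item Let $t\in\{r_k,r_k+w_k\}$. There is an $s\in\len(Z)$ with $t-s=m\Pi$ and $1\le m\le M$. The Right option $Z-\bs{(m\Pi-1)}$ of $A+Z$ has the length $t-1$, so it is $\pr-\bs{(t-1)}$.
\item Let $j<k$ and $p_j<p_k$. Then $j\in Q$, so $Z=X_j+Z'$, where $Z'$ has a length $s<r_k$ divisible by $\Pi$. The form $X_j+Z'-\bs{(r_k-s-1)}$ is a Right option of $A+Z$, and it is $\pr X_j-\bs{(r_k-1)}$.
\end{enumerate}
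This proves \eqref{eq:key}.

By \eqref{eq:key} and Theorem~\ref{thm:up}, $[\W]\le[\W']$ if and only if $z(\W)\le z(\W')$. Finally, given $z\in L$, let $\W$ be the closure of $A$ and the $X_j$ with $p_j\le z$. All its Left dead-ends are $z$-regular, so $z(\W)=z$. Hence $[\W]\mapsto z(\W)$ is an isomorphism onto $L$.
\end{proof}

\subsection{Intervals between $\E$ and $\Omega$}\label{sec:EO}

We now adjoin Left-atomic forms that Right can discard without losing a tempo, by a move to $\bs1$. The simplest such form is $\cg{\emptyset}{\bs1}$, which adds no value to $\E$, as observed in \cite{LNSinf}. Ours have further Right options.

Let $\Gamma$ be a finite set of \emph{labels}, arranged in disjoint sequences. A label $v$ is either \emph{initial} in its sequence or has an immediate predecessor $v^-$. For a large enough integer $N\ge2$, choose distinct even integers $n_v$, for $v\in\Gamma$, with $N\le n_v\le2N-2$.

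\begin{definition}[Cascade Forms]
The \emph{countdowns} are $C_0=\bs0$ and $C_n=\cg{C_{n-1}}{-\bs1}$, for $n\ge1$. For $v\in\Gamma$, let
\[
F_v=\cg{\bs0,\,C_{n_v}}{\bs1},\qquad
K_v=\begin{cases}-\bs{(n_v-1)}&\text{if $v$ is initial,}\\ F_{v^-}-\bs{n_v}&\text{otherwise.}\end{cases}
\]
For $B\subseteq\Gamma$, let
\[
X_B=\cg{\emptyset}{\bs1,\ \ -\bs{n_v}\ (v\in\Gamma),\ \ K_v\ (v\in B)} .
\]
For a family $\B$ of subsets of $\Gamma$, let $\E_\B$ be the closure of $\E\cup\{X_B:B\in\B\}$. A label is \emph{active} for $\B$ if it belongs to $\bigcup\B$, together with all earlier labels of its sequence.
\end{definition}

The forms $C_n$, $F_v$ and $K_v$ lie in $\E$. By Lemma~\ref{lem:closure}(b), each Left-atomic form of $\E_\B$ is the sum of a Left dead-end and some forms $X_B$ with $B\in\B$, repetitions allowed.

Consider, more generally, a position given as the sum of a Left dead-end $D$, some forms $X_B$, and some forms $\bs1$, $F_v$ and $C_n$. Its \emph{load} counts $1$ for each summand $\bs1$ or $F_v$, and $n$ for each summand $C_n$. Its \emph{margin} is $\race(D)$ minus the load. A Right move from $X_B$ to anything other than $\bs1$ is an \emph{opening}. An opening raises the margin by at least $N-1$.

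\begin{lemma}\label{lem:margin}
In such a position, Left wins playing first if the margin is at least $0$, and playing second if it is at least $1$.
\end{lemma}

\begin{proof}
If the load is $0$, then Left has no move. Otherwise she raises the margin by one, by moving $\bs1$ or $F_v$ to $\bs0$, or $C_n$ to $C_{n-1}$. If the margin is positive, then $D\ne\bs0$, so Right has a move. Each of his moves leads to a position of the same kind and lowers the margin by at most one. The result follows by induction.
\end{proof}

\begin{corollary}\label{cor:margin}
Each $\E_\B$ satisfies the assumptions on $\U$ in Lemma~\ref{lem:replace}. Modulo $\E_\B$, every sum of forms $X_B$ with $B\in\B$ is $\pr\bs0$.
\end{corollary}

\begin{proof}
Let $Z\in\E_\B$ be Left-atomic. Each $Z^R-\bs2$ has margin at least $1$, which gives the first statement. The position $Z-\bs1$ also has margin at least $1$, so the conjugate of $X_B$ is Left $\E_\B$-strong. Thus $X_B$ is Right $\E_\B$-strong, and $X_B\pr\bs0$ by Theorem~\ref{thm:basic}. These inequalities can be added.
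\end{proof}

The forms $F_v$ detect the active labels.

\begin{lemma}\label{lem:test}
We have $F_v\su\bs0$ modulo $\E_\B$ if and only if $v$ is not active for $\B$.
\end{lemma}

\begin{proof}
Maintenance holds, since the Right option $\bs1$ has the Left option $\bs0$. So the inequality holds if and only if $F_v$ is Left $\E_\B$-strong.

\emph{Suppose that $v$ is active.} Let $v_1,\ldots,v_s=v$ be its sequence up to $v$, and choose $B_i\in\B$ with $v_i\in B_i$. We show that Left loses $F_v+X_{B_1}+\cdots+X_{B_s}$ playing first. At each of her turns, the position will consist of $-\bs m$ for some $m\ge0$, countdowns of total load $c$, some of the $X_{B_j}$, and at most one form $F_{v_i}$. Right keeps one of the following true.
\begin{enumerate}
\item[(I)] $c=m$, some $F_{v_i}$ is present, and $X_{B_1},\ldots,X_{B_i}$ are untouched.
\item[(II)] $c=m+1$, and no $F_{v_i}$ is present.
\end{enumerate}
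Initially (I) holds, and in both cases Left has a move. If she moves $F_{v_i}$ to a countdown, then Right moves $X_{B_i}$ to $K_{v_i}$. This gives (I) if $i>1$, and (II) if $i=1$. After any other Left move, he plays in $-\bs m$ if $m>0$, which again gives (I) or (II). If $m=0$, then her move has left only a sum of forms $X_B$. He wins that sum playing first, by Corollary~\ref{cor:margin}.

\emph{Suppose that $v$ is not active.} Let $D$ be a Left dead-end, and let $Y$ be a sum of $k$ forms $X_B$ with $B\in\B$. We show that Left wins $F_v+D+Y$ playing first, by induction on $k$, for all inactive $v$ simultaneously. If $D\ne\bs0$, then Lemma~\ref{lem:margin} applies. So let $D=\bs0$, and write $n=n_v$.

Left moves to $C_n+Y$. Whenever Right moves a component to $\bs1$, she answers by moving it to $\bs0$. Such an \emph{exchange} deletes a summand and leaves Right to move. If he plays in $C_n$ before any opening, then she has no move and wins. So we may assume that, after some exchanges, he makes an opening. Left is then to move in
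\[
C_n+F+Y'-\bs m ,
\]
where $m\ge N-1$, the form $F$ is $\bs0$ or some $F_u$, and $Y'$ has fewer than $k$ summands.

An odd $m$ arises only from $K_w$ with $w$ initial and in $\bigcup\B$. Such a label $w$ is active, so $w\ne v$ and $m\ne n-1$. If $m>n$, or if $m=n$ and $F=\bs0$, then the margin is at least $0$. Two cases remain.
\begin{enumerate}
\item $m\le n-2$.
\item $m=n$ and $F\ne\bs0$. Here Right has moved to $K_v$. So $v\in\bigcup\B$ and $F=F_{v^-}$, and $v^-$ is not active.
\end{enumerate}
In both cases Left now plays in the countdown. She does so again whenever Right plays in the integer and the countdown is non-zero, and she continues to make the exchanges. While this goes on, the margin at Right's turns is at least $m-n\ge-(N-1)$. Hence a second opening gives a margin of at least $0$. So does a Right move in the countdown, since it leaves a non-zero dead-end and a load of at most $1$. By Lemma~\ref{lem:margin}, both kinds of move lose for Right.

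In the first case, Left makes at most $m+1<n$ moves in the countdown. It never disappears, so Right cannot run out of moves, and he must eventually make a losing one. In the second case, he cannot run out before making all $n$ moves in the integer. When he makes the last of them, Left has finished the countdown. She is then to move in $Y''$ or in $F_{v^-}+Y''$, where $Y''$ consists of some summands of $Y'$. She wins the former at once, and the latter by induction.
\end{proof}

Conversely, once $\B$ is non-empty, a new value requires a new active label.

\begin{lemma}\label{lem:dormant}
If $\emptyset\ne\B\subseteq\B'$, and the two families have the same active labels, then $\E_\B\simeq\E_{\B'}$.
\end{lemma}

\begin{proof}
All comparisons are modulo $\E_\B$. Put $Y=\sum_{A\in\B}X_A$. By Corollary~\ref{cor:margin}, we have $Y\pr\bs0$, and for each $A\in\B$ and each $X_A^R$ there is a $Y^R\pr X_A^R$.

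Let $B\in\B'$. We check that $X_B\su Y$. The Proviso holds, because $X_B$ is Left-atomic and not Right-atomic. For Maintenance, consider the Right options of $X_B$.
\begin{itemize}
\item The option $\bs1$ has the Left option $\bs0\su Y$.
\item Each $-\bs{n_v}$, and each $K_v$ with $v\in\bigcup\B$, is an option of some $X_A$ with $A\in\B$.
\item If $v\in B\setminus\bigcup\B$, then $v$ is inactive although $v\in\bigcup\B'$. So $v$ has an inactive predecessor. By Lemma~\ref{lem:test}, $K_v=F_{v^-}-\bs{n_v}\su-\bs{n_v}$, and the previous item applies.
\end{itemize}
The options of $X_B$ lie in $\E$, so Lemma~\ref{lem:replace} gives $X_B\in(\E_\B)^+$. Now apply Theorem~\ref{thm:envelope}.
\end{proof}

\begin{observation}
Let $\Gamma$ be a single sequence $u,v$. Adjoining $X_{\{v\}}$ to $\overline{\E\cup\{X_\emptyset\}}$ creates no new value. But if $X_{\{u\}}$ is adjoined first, then $X_{\{v\}}$ does create one, because it destroys the inequality $F_v\su\bs0$. Thus $\simeq$ is not compatible with joins, in contrast to Theorem~\ref{thm:sd}.
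\end{observation}

Longer sequences give the full answer to Problem~\ref{prob:main}.

\begin{theorem}[General Intervals]\label{thm:mainEO}
A finite partially ordered set $P$ is isomorphic to $\I(\U,\V)$ for some universes $\U\subseteq\V$ if and only if it has a least and a greatest element. In that case one can take $\U=\E$, and let $\V$ be the closure of $\E$ and finitely many Left-atomic forms. This choice can be made so that $P$ is also isomorphic to the set of comparison relations on $\E$ induced by the universes between $\E$ and $\V$, ordered by reverse inclusion.
\end{theorem}

\begin{proof}
The classes $[\U]$ and $[\V]$ are least and greatest, so the condition is necessary. Let $P$ have least element $\bot$ and greatest element $\top$. If $\bot=\top$, take $\V=\E$. Assume that $\bot\ne\top$.

For each linear extension $\lambda$ of $P$, take a sequence of labels $(\lambda,p)$, with $p\in P$, arranged in the order $\lambda$. Let $\Gamma$ be the union of these sequences. Let $\mathcal C$ be the set of chains of $P$ that contain $\top$ but not $\bot$. For $\gamma\in\mathcal C$ and $S\subseteq\mathcal C$, put
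\[
B_\gamma=\{(\lambda,p)\in\Gamma:p\notin\gamma\},\qquad \W_S=\E_{\{B_\gamma\,:\,\gamma\in S\}},
\]
and let $\V=\W_{\mathcal C}$. By Lemma~\ref{lem:closure}, each universe $\W$ between $\E$ and $\V$ equals $\W_S$, where $S=\{\gamma:X_{B_\gamma}\in\W\}$.

If $S\ne\emptyset$, then $\bigcap S$ is a chain in $\mathcal C$, and we let $f(S)$ be its least element. Let $f(\emptyset)=\bot$. The map $f$ is onto $P$, since $f(\{\{p,\top\}\})=p$ for $p\ne\bot$. The least element of a chain is its first element in every linear extension. Hence
\begin{equation}\label{eq:active}
(\lambda,p)\text{ is active for }\{B_\gamma:\gamma\in S\}\iff p<_\lambda f(S).
\end{equation}

Suppose that $f(S)=f(S')$. Then either both sets are empty, or both are non-empty and $f(S\cup S')=f(S)$. By \eqref{eq:active} and Lemma~\ref{lem:dormant},
\begin{equation}\label{eq:fibre}
f(S)=f(S')\quad\Longrightarrow\quad\W_S\simeq\W_{S\cup S'}\simeq\W_{S'} .
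\end{equation}
It remains to show that the following are equivalent, for all $S,S'\subseteq\mathcal C$.
\begin{enumerate}
\item[(a)] $f(S)\le f(S')$.
\item[(b)] $[\W_S]\le[\W_{S'}]$ in $\I(\E,\V)$.
\item[(c)] Each inequality between forms of $\E$ that holds modulo $\W_{S'}$ holds modulo $\W_S$.
\end{enumerate}

Assume (a), and write $p=f(S)$ and $q=f(S')$. If $p=\bot$, then $\W_S=\E$ and (b) holds. Otherwise, by \eqref{eq:fibre}, we may replace $S$ by $\{\{p,q,\top\}\}$ and $S'$ by $\{\{p,q,\top\},\{q,\top\}\}$. Then $S\subseteq S'$, which gives (b).

Assume (b). By Corollary~\ref{cor:envelope}, equivalent universes containing $\E$ induce the same relation on $\E$. Enlarging a universe can only remove inequalities. This gives (c).

Assume (c), and let $v=(\lambda,f(S'))$ for any $\lambda$. By \eqref{eq:active} and Lemma~\ref{lem:test}, $F_v\su\bs0$ modulo $\W_{S'}$, and hence modulo $\W_S$. The same two results then give $f(S)\le_\lambda f(S')$. A partial order is the intersection of its linear extensions \cite{DM}, so (a) follows.
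\end{proof}

\begin{observation}
Every Right option of $X_B$ is a Left dead-end, or has one as a Left option. So the universes $\V$ constructed above lie inside the blocking universe; see \cite{HMM} for its definition.
\end{observation}

The chain that \cite{LNSinf} builds above $\E$ begins with the hook $\cg{\emptyset}{\bs1+\bs1}$. A universe containing this form has the comparison relation of $\Omega$ \cite[Section 5]{DY}, so our cascades have no effect there. We leave the following case open.

\begin{problem}
Which finite partially ordered sets occur as $\I(\U,\V)$ when $\U$ is required to contain $\cg{\emptyset}{\bs1+\bs1}$?
\end{problem}

\end{document}
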